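# Gradual Federated Learning Merges Independently Initialized Networks in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulated annealing-based federated learning (SAFL), introduced by Nguyen, Kim and Shim, a device adopts the server average only in part during the early rounds. The convergence rates known for SAFL are no better than those of federated averaging (FedAvg). We prove that its advantage can be exponential. We consider $n$ devices that train wide networks of depth $D\ge3$ from independent random seeds, on data whose features agree in sign with the labels. FedAvg then needs $\Omega(n^{D/2-1})$ rounds to reduce the loss by a constant. SAFL reaches any fixed loss level in $O((\log n\log\log n)^{D/2})$ rounds, even if the devices hold different data. For identical data with no zero features, the order is exactly $\log n$, and the change from polynomial to logarithmic time occurs at a temperature of order $\log n$.

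## I. Introduction

In federated learning (FL), many devices fit one model while their data stay local. The standard method, FedAvg [2], alternates local training with a step in which every device overwrites its weights by the average of all weights. Nguyen, Kim and Shim [1] argued that this step is premature early in training. In their SAFL algorithm, each weight moves only a fraction $\epsilon$ of the way to the average with probability $e^{-t/L}$, where $t$ is the round and $L$ is a temperature parameter. Their experiments show a large early lead over FedAvg. Their analysis assumes strong convexity or strong quasi-convexity, and gives the same $O(1/t)$ rate that is known for FedAvg.

One detail of those experiments suggests an explanation: each device has its own random seed. Consider a three-layer linear network with scalar input, and let device $k$ hold

$$W_1=v_k,\qquad W_2=v_kv_k^T,\qquad W_3=v_k^T,$$

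where $v_1,\dots,v_n$ are orthonormal. Every device computes the map $x\mapsto x$. The averaged network computes $x\mapsto x/n^2$, and each of its layers has norm at most $n^{-1/2}$. Averaging thus replaces $n$ exact solutions by a point near the degenerate saddle at the origin, where gradient methods are slow [9].

The resulting plateau is well documented [3], [4]. The experiments in [4] give plateau lengths between $n^{0.4}$ and $n$. It can be avoided by sharing a seed [2] or by rescaling the weights [3], [4]. SAFL does neither, and it does not match neurons. This leads to our question. *Can gradual adoption alone merge independent networks, and how must its temperature grow with the number of devices?*

Experiments with partial weight sharing [3], weak pulls toward the average [5] and sparse communication [6] suggest a positive answer, but we know of no proof. The convergence theorem of [6] assumes a common initialization. It also concerns stationarity, which the plateau nearly satisfies. The global convergence results for wide networks in [7], [8] likewise start from one shared model.

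We obtain the following results.

- SAFL with a suitable temperature reaches any fixed loss level in $O((\log n\log\log n)^{D/2})$ rounds. The devices may have different samples, labels and features (Section III).
- SAFL always needs at least $c\max\{\log n,\ n^{D/2-1}e^{-CL}\}$ rounds. The case $L=0$ is FedAvg (Section IV).
- For identical data with no zero features, $O(\log n)$ rounds suffice once $L\ge C\log n$. The optimal number of rounds and the critical temperature are then both $\Theta(\log n)$ (Section IV).

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\odot$ for the entrywise product. The standard basis vectors are $e_j$, and $\mathbf 1$ is an all-ones array. A bar denotes the average over devices. We omit the device index $(k)$ when it is clear.

## II. SAFL with Independent Initializations

Each of $n\ge2$ devices trains the network

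$$f(w;x)=W_D\,\phi(W_{D-1}\cdots\phi(W_1x)),\qquad x\in\mathbb R^d.$$

Here $D\ge3$, all hidden layers have width $m$, the output is scalar, and $\phi$ is $\tanh$ or the identity. Since $f$ is odd in $x$, we replace each sample $(x,y)$ with label $y=\pm1$ by the signed sample $yx$. Device $k$ has a dataset $\mathcal D_k$ of signed samples and uses the squared hinge loss

$$F_k(w)=\frac1{2|\mathcal D_k|}\sum_{x\in\mathcal D_k}(1-f(w;x))_+^2 .$$

The global loss is $F=\frac1n\sum_kF_k$, so $F(0)=1/2$.

In round $t\ge1$, device $k$ starts from $w^{(k)}_{t-1}$ and follows the gradient flow of $F_k$ for local time $s\in[0,1]$. It sends the result $z_t^{(k)}$ to the server, receives $\bar z_t$, and applies the adoption rule of [1]:

$$w_t^{(k)}=u\odot\bar z_t+(\mathbf 1-u)\odot z_t^{(k)},\qquad u=\epsilon\mathbf 1+(1-\epsilon)\chi. \tag{1}$$

The entries of the mask $\chi$ are independent across weights, devices and rounds. Each equals $0$ with probability $p_t=e^{-t/L}$ and $1$ otherwise. We take $0<\epsilon\le1$. The mean of an entry of $u$ is

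$$\gamma_t=1-(1-\epsilon)p_t\le\epsilon+t/L .$$

The choice $L=0$ gives FedAvg, and $L=\infty$ gives the deterministic rule of [5].

We split each layer into three parts,

$$W_l^{(k)}=Z_l^{(k)}+B_l+\Delta_l^{(k)}.$$

The *seed part* $Z_l$ starts at the initial weights and changes only through (1). The *shared part* $B_l$ and the *local part* $\Delta_l$ start at zero. Training changes only $\Delta_l$, and adoption acts by

$$B_l\leftarrow B_l+\epsilon\bar\Delta_l,\qquad \Delta_l\leftarrow(1-\epsilon)\big[(\mathbf 1-\chi)\odot\Delta_l+\chi\odot\bar\Delta_l\big]. \tag{2}$$

Adding the two updates gives rule (1) for $Y_l=B_l+\Delta_l$. We write $B_{l,t}$ for the shared part during round $t$, and $B_t$ for the network with these layers. We write $\Delta_{l,t}$ for the local part at the end of training in round $t$.

For given layers, put $a_l=W_l\cdots W_1$ and $b_l=(W_D\cdots W_{l+1})^T$, with $a_0=I$ and $b_D=1$. Put $\beta=b_0\in\mathbb R^d$. A linear network computes $\langle\beta,x\rangle$, and its gradient flow is

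$$\dot W_l=b_l(a_{l-1}r)^T,\qquad r=\frac1{|\mathcal D_k|}\sum_{x\in\mathcal D_k}(1-\langle\beta,x\rangle)_+\,x. \tag{3}$$

Since $|b_l||a_lx|\ge|\langle\beta,x\rangle|$, the AM–GM inequality gives

$$\sum_{l=1}^D|b_l|^2|a_{l-1}x|^2\ge|x|^{2/D}|\langle\beta,x\rangle|^{2-2/D}. \tag{4}$$

## III. Convergence Analysis of SAFL

Fix $\kappa\in(0,1]$. We make two assumptions throughout.

- **A1** The initial weights of all devices are independent $N(0,1/m)$ variables.
- **A2** Every signed sample is nonzero and has entries in $\{0\}\cup[\kappa,1]$. A support pattern that occurs on a device occurs in at least a fraction $\kappa$ of that device's samples.

Up to constant factors in the outer layers, **A1** is the Glorot scaling [13]. Assumption **A2** is a coordinatewise form of orthogonal separability [12]. It allows datasets of any size, devices that see only one label, and devices with disjoint features. We delete any feature that occurs nowhere.

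*With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, with everything else fixed. Constants $c,C>0$ depend only on $D,d,\kappa,\epsilon$, and on the target loss $\xi\in(0,1/2)$ where it appears. Let $\tau(\xi)$ be the first round with $F(\bar z_t)\le\xi$.

**Theorem III.1.** *There is $\epsilon_0=\epsilon_0(D,d,\kappa)>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $2\le T\le\min\{\epsilon L,\ n^{1/(4D)}\}$. For each $t\ge T$, w.h.p.,*

$$F(\bar z_t)\le C\,\frac{(\log n\,\log T)^{D/2}}{T}. \tag{5}$$

*The same bound holds for $F(w_t^{(k)})$ for every $k$.*

Choosing $T$ so that the right side is below $\xi$ gives the round complexity.

**Corollary III.2.** *Let $\epsilon\le\epsilon_0$, let $n$ be large, and let $L\ge C(\log n\log\log n)^{D/2}$. Then $\tau(\xi)\le C(\log n\log\log n)^{D/2}$ w.h.p.*

**Remark III.3.** The width tends to infinity first, and we do not estimate how large it must be in terms of $n$. In this limit the preactivations are small, so the tanh network behaves like a deep linear network. Training is still nonconvex, and the layers move by amounts of order one in spectral norm.

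The proof uses four lemmas. The first says that wide Gaussian networks behave as if their weights were nonnegative. Expanding wide linear networks in products of their initial matrices is an idea from [10]. Using a cone of polynomials with nonnegative correlations follows Ginibre [11].

**Lemma III.4.** *Over any fixed number of rounds, there are convex cones of random vectors and matrices, called positive, with the following properties. Write $X\succeq X'$ if $X-X'$ is positive.*

*(a) The vectors $e_j$ and the scalar $1$ are positive. Positive matrices and their transposes map positive vectors to positive vectors. If $v,v'$ are positive vectors, then $vv'^T$ is positive and $\langle v,v'\rangle$ is within $o_P(1)$ of a deterministic nonnegative number. Multiplication by such scalars preserves positivity.*

*(b) The matrices $Z_l,B_l,\Delta_l$ are positive, and $\Delta_l$ increases during each round. Frobenius inner products among shared and local parts are at least $-o_P(1)$.*

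*(c) Up to $o_P(1)$, uniformly in time, a network with positive layers computes $\langle\beta,x\rangle$, and local training obeys (3).*

*(d) Up to $o_P(1)$, replacing $u$ by $\gamma_t\mathbf 1$ in (1) does not change the new $\beta$. If $X,X'$ are linear combinations of shared and local parts formed before $\chi$ is drawn, then, up to $o_P(1)$,*

$$|(\mathbf 1-\chi)\odot X+\chi\odot X'|^2=p_t|X|^2+(1-p_t)|X'|^2, \tag{6}$$

$$|(\mathbf 1-u)\odot X+u\odot X'|^2\le(1-\gamma_t)|X|^2+\gamma_t|X'|^2. \tag{7}$$

*Proof:* See Appendix A. ∎

By (a), products of positive factors are monotone in each factor, and $0\preceq v\preceq v'$ implies $|v|\le|v'|+o_P(1)$. From now on we suppress the $o_P(1)$ errors. This is legitimate because $n$ and $T$ stay fixed as $m\to\infty$, and we divide only by quantities bounded below independently of $m$.

Define the *work* of a device in round $t$, the total work, and the size of the local parts:

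$$\lambda_t=\int_0^1\langle r,\beta\rangle\,ds\in[0,1],\qquad \Lambda=1+\sum_{t\le T}\bar\lambda_t\le2T,\qquad N=\sum_l|\Delta_l|^2 .$$

Let $N_t$ be the value of $N$ at the end of training in round $t$.

**Lemma III.5.** *In round $t$ we have $\|Z_l\|\le3(1-\epsilon)^{t-1}+3/(\epsilon\sqrt n)$ and $\dot N\le2D\langle r,\beta\rangle$. Adoption multiplies $\bar N$ by at most $(1-\epsilon)^2$. Moreover,*

$$N_t\le C,\qquad\sum_{t\le T}\bar N_t\le C\Lambda,\qquad|B_{l,t}|^2\le2\Lambda\quad(t\le T+1).$$

*Proof:* See Appendix B. ∎

The seeds therefore shrink to size $O(n^{-1/2})$, as they do under FedAvg. The difference is that each SAFL device keeps a working model while this happens.

**Lemma III.6.** *There are $c_0,\epsilon_0>0$, depending only on $D,d,\kappa$, such that the following holds for $\epsilon\le\epsilon_0$ and $2\le t\le\epsilon L$. Throughout round $t$, $\langle\beta^{(k)},x\rangle\ge c_0$ for all $k$ and all $x\in\mathcal D_k$.*

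*Proof:* See Appendix C. ∎

Fix a feature $j$. Put $A_{l,t}=B_{l,t}\cdots B_{1,t}e_j$ and $A_{0,t}=e_j$. These vectors increase with $t$. For $1\le l<D$, define in round $t$

$$G_{l,t}=\int_0^1r_j\,b_{l+1}\,ds,\qquad g_{l,t}=|G_{l,t}|\,|A_{l-1,t}| .$$

The next lemma is the source of the logarithm. Whenever $g_{l,t}$ is not small, training enlarges $A_{l,t}$ by a constant factor, however small $A_{l,t}$ is.

**Lemma III.7.** *Let $2\le T\le n$. Then $cn^{-D}\le|A_{l,t}|\le n^C$ for $2\le t\le T+1$ and all $l$. For $1\le l<D$ and $0<\theta\le1$,*

$$\frac1n\,\#\{(k,t):2\le t\le T,\ g^{(k)}_{l,t}>\theta\}\le C\theta^{-2}\log n. \tag{8}$$

*Proof:* See Appendix D. ∎

*Proof of Theorem III.1:* We first show that $\Lambda\le C\log n\log T$, and then bound the loss in terms of $\Lambda$.

Since $n^{-1/2}\le T^{-2D}$, there is $t_0$ with $2\le t_0\le C\log T$ such that $\|Z_l\|\le CT^{-2D}$ in rounds $t>t_0$. All layers have norm at most $C\sqrt T$. In these rounds, a product of $D$ layer factors that contains a seed part is $O(T^{-3D/2})$. We call terms of this size *negligible*. Sums below run over $t_0<t\le T$. The earlier rounds add at most $t_0$ to $\Lambda$.

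Fix $j$. Telescoping $\langle b_l,A_{l,t}\rangle$ in $l$ gives, up to a negligible term,

$$\int_0^1r_j\beta_j\,ds=\rho_tA_{D,t}+\sum_{l=1}^D\omega_{l,t}, \tag{9}$$

where

$$\rho_t=\int_0^1r_j\,ds,\qquad\omega_{l,t}=\int_0^1r_j\langle b_l,\Delta_lA_{l-1,t}\rangle\,ds .$$

Each term on the right of (9) lies in $[0,1]$.

*Step 1: the terms $\rho_tA_{D,t}$ and $\omega_{D,t}$.* Once $A_{D,t}\ge1/\kappa$, every sample that contains feature $j$ has margin at least one, so $r_j=0$. At the cost of one round, we may therefore restrict to rounds with $A_{D,t+1}\le1/\kappa$. By (2),

$$\bar\omega_{D,t}\le\bar\Delta_{D,t}A_{D-1,t}\le(A_{D,t+1}-A_{D,t})/\epsilon,$$

so $\sum_t\bar\omega_{D,t}\le C$.

Let $\tilde b_l=(B_{D,t}\cdots B_{l+1,t})^T$. By (3), $\Delta_{l,t}\succeq\rho_t\tilde b_lA_{l-1,t}^T$. Applying (4) to $B_t$ gives

$$A_{D,t+1}-A_{D,t}\ge\epsilon\bar\rho_t\sum_l|\tilde b_l|^2|A_{l-1,t}|^2\ge\epsilon\bar\rho_tA_{D,t}^{2-2/D}\ge c\bar\rho_tA_{D,t}^2 .$$

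Hence $\bar\rho_tA_{D,t}\le C\log(A_{D,t+1}/A_{D,t})$. By Lemma III.7, these terms sum to at most $C\log n$.

*Step 2: the terms $\omega_{l,t}$ with $l<D$.* Pairs $(k,t)$ with $g_{l,t}>\theta$ contribute at most $C\theta^{-2}\log n$ to $\sum_t\bar\omega_{l,t}$, by (8). Rounds with $|A_{l-1,t}|<T^{-D}$ contribute at most $C$ in total.

For the remaining pairs, put $v_t=A_{l-1,t}/|A_{l-1,t}|$. Use $b_l=W_{l+1}^Tb_{l+1}$ and bound each local part by its value at the end of the round. Up to a negligible term,

$$\omega_{l,t}\le\langle G_{l,t},(\Delta_{l+1,t}+B_{l+1,t})\Delta_{l,t}A_{l-1,t}\rangle\le\theta N_t+\theta\,|B_{l+1,t}\Delta_{l,t}v_t|. \tag{10}$$

To sum the last term we use an elementary inequality. If vectors $x_i$ have pairwise nonnegative inner products, then for any matrix $H$,

$$\sum_i|Hx_i|\le|H|\,\Big|\sum_ix_i\Big|. \tag{11}$$

Indeed, the left side equals $\langle H,\sum_iy_ix_i^T\rangle$ for suitable unit vectors $y_i$. Also $|\sum_iy_ix_i^T|^2=\sum_{i,i'}\langle y_i,y_{i'}\rangle\langle x_i,x_{i'}\rangle\le|\sum_ix_i|^2$.

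Group the remaining rounds by the dyadic interval that contains $|A_{l-1,t}|$. There are $J\le C\log T$ groups. If $t'$ is the last round of a group $I$, monotonicity gives

$$|B_{l+1,t}\Delta_{l,t}v_t|\le2|B_{l+1,T}\Delta_{l,t}v_{t'}|\qquad(t\in I).$$

Apply (11) to the vectors $\Delta^{(k)}_{l,t}v_{t'}$, over all $k$ and all $t\in I$. Then sum over the groups, using Cauchy–Schwarz and Lemma III.4(b):

$$\sum_t\overline{|B_{l+1,t}\Delta_{l,t}v_t|}\le2|B_{l+1,T}|\sum_I\Big|\sum_{t\in I}\bar\Delta_{l,t}\Big|\le\frac{2\sqrt J}\epsilon|B_{l+1,T}||B_{l,T+1}|\le C\Lambda\sqrt{\log T}.$$

*Step 3: the total work.* Sum (9) over $j$ and $t$, and average over devices. Steps 1 and 2 give

$$\Lambda\le C\theta^{-2}\log n+C\theta\Lambda\sqrt{\log T}.$$

With $\theta=c/\sqrt{\log T}$ the last term is at most $\Lambda/2$. Thus $\Lambda\le C\log n\log T$.

*Step 4: the loss.* By Lemma III.6, $F_k\le\langle r,\beta\rangle/c_0$ along the local trajectory. The squared hinge is $1$-Lipschitz on $[0,\infty)$. Hence

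$$F(B_t)\le\bar\lambda_t/c_0+\sum_j(\bar\beta_j-A_{D,t}),$$

where $\beta$ is taken at the end of training in round $t$, and $A_{D,t}$ depends on $j$.

Expand $\beta_j-A_{D,t}$ into products of shared and local parts, dropping negligible terms. The products with exactly one local part have total device average at most $(A_{D,t+1}-A_{D,t})/\epsilon$. Those with two or more local parts total at most $C\Lambda^{(D-2)/2}N_t$. By Lemma III.5, both kinds sum over $t$ to at most $C\Lambda^{D/2}$.

The loss $F(B_t)$ is nonincreasing and at most $1/2$, so

$$T\,F(B_T)\le t_0+C\Lambda+C\Lambda^{D/2}\le C(\log n\log T)^{D/2}.$$

For $t\ge T$, every layer of $\bar z_t$ and of $w_t^{(k)}$ dominates the corresponding layer of $B_T$. Their losses are therefore at most $F(B_T)$. ∎

## IV. The Critical Temperature

The temperature in Corollary III.2 grows with $n$. The next theorem shows that it has to.

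**Theorem IV.1.** *For every $\epsilon\in(0,1]$, all large $n$ and all $L\in[0,\infty]$, w.h.p.,*

$$\tau(\xi)\ge c\max\{\log n,\ n^{D/2-1}e^{-CL}\}.$$

*In particular, FedAvg needs at least $c\,n^{D/2-1}$ rounds.*

*Proof:* See Appendix E. ∎

The FedAvg exponent is the familiar escape time from a small initialization [9], at scale $n^{-1/2}$. The additional content is the dependence on $L$. The logarithmic bound is attained in the following case.

**Theorem IV.2.** *Suppose that all devices hold the same dataset and that no sample has a zero entry. If $\epsilon\le\epsilon_0$, $n$ is large and $L\ge C\log n$, then $\tau(\xi)\le C\log n$ w.h.p.*

*Proof:* See Appendix F. ∎

Combining the two theorems locates the critical temperature.

**Corollary IV.3.** *For the data of Theorem IV.2, $\epsilon\le\epsilon_0$ and large $n$, w.h.p.,*

$$\tau(\xi)\ge n^{(D-2)/4}\ \text{ if }L\le c\log n,\qquad\tau(\xi)=\Theta(\log n)\ \text{ if }L\ge C\log n.$$

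## V. Conclusion

From independent seeds, SAFL can be exponentially faster than FedAvg. Partial adoption lets each device keep a working model, and the training needed to maintain that model amplifies the small shared component geometrically. A temperature of order $\log n$ is necessary for this amplification to finish. For identical data with no zero features it is also sufficient.

For heterogeneous data, a gap remains between $\log n$ and $(\log n\log\log n)^{D/2}$. We have not treated fixed widths, stochastic gradients, data that violate **A2**, or the convolutional networks used in [1].

## Appendix A. Proof of Lemma III.4

We use three standard facts.

1. Consider a matrix with at most $m$ rows and columns and independent centered Gaussian entries of variance at most $\nu^2/m$. Its norm exceeds $(2+y)\nu$ with probability at most $2e^{-cmy^2}$. For equal variances this is [14, Cor. 7.3.3]. The general case follows by adding an independent Gaussian matrix, which cannot increase the probability of a symmetric convex set [15].
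2. An $m\times m$ matrix with independent centered entries bounded by one has norm $O_P(\sqrt m)$ [14, Thm. 4.4.5].
3. A smooth function $h$ of independent $N(0,1/m)$ variables satisfies $\operatorname{Var}h\le E|\nabla h|^2/m$ [16, Thm. 3.20].

*Words.* Number the levels of the network from $0$ (input) to $D$ (output). A *mask product* $\Pi$ is an entrywise product, possibly empty, of matrices $\chi$ or $\mathbf 1-\chi$ belonging to one layer. A *masked seed* is $\Pi\odot W$, where $W$ is an initial matrix of that layer on some device.

The *words* at level $0$ are the $e_j$, and the only word at level $D$ is $1$. A word at a hidden level arises from these by finitely many multiplications, each landing at a hidden level. The allowed factors are masked seeds, their transposes, and two kinds of diagonal matrices. At level $1$ the diagonal is a column of a first-layer mask product. At level $D-1$ it is a last-layer mask product.

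For hidden words $v,v'$ at the same level, expand

$$\langle v,v'\rangle=\sum_\iota c_\iota P_\iota .$$

Here $\iota$ runs over sequences of hidden neurons of a fixed length, $c_\iota\in\{0,1\}$ is a product of mask entries, and $P_\iota$ is a monomial in the initial weights. Every $EP_\iota$ is nonnegative, so $E\langle v,v'\rangle\ge0$. Also $\sum_\iota EP_\iota=O(1)$, by Fact 1 applied to the words with their masks removed.

Given the masks, $\langle v,v'\rangle$ has variance $O(1/m)$ by Facts 1 and 3, since its gradient is bounded by a sum of products of spectral norms. Its conditional mean $\sum_\iota c_\iota EP_\iota$ also has variance $O(1/m)$. Indeed, $c_\iota$ and $c_{\iota'}$ are independent unless $\iota$ and $\iota'$ share a neuron. By symmetry, the sequences through a given neuron have total weight $\sum EP_{\iota'}=O(1/m)$. Therefore

$$\langle v,v'\rangle=E\langle v,v'\rangle+o_P(1),\qquad E\langle v,v'\rangle\ge0. \tag{12}$$

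The same expansion shows that removing the masks can only increase $Ev_i^6$. A word without masks has a rotation-invariant law, so $Ev_i^6=O(m^{-3})$. Hence $\|v\|_\infty=O_P(m^{-1/3})$. For a middle layer, let $\pi$ be the mean entry of $\Pi$. By Fact 2,

$$\|\Pi\odot vv'^T-\pi vv'^T\|\le\|v\|_\infty\|v'\|_\infty\|\Pi-\pi\mathbf 1\|=O_P(m^{-1/6}). \tag{13}$$

*The cones.* Call a vector *positive* if, for each $\eta>0$, it is w.h.p. within $\eta$ of a combination of a fixed finite list of words. The coefficients must be deterministic, nonnegative and bounded in $m$. Define *positive updates* in the same way, using the Frobenius norm and the generators $\Pi\odot vv'^T$, where $v,v'$ are words at adjacent levels. A *positive matrix* is a positive update plus a nonnegative combination of masked seeds. Positive hidden vectors and positive matrices have all entries uniformly $o_P(1)$.

Part (a) follows from (12) and (13). In an outer layer (13) is not needed, because the mask there acts as one of the allowed diagonal matrices. Frobenius inner products of positive updates are at least $-o_P(1)$, because

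$$\langle\Pi\odot vv'^T,\Pi'\odot yy'^T\rangle=v^T(\Pi\odot\Pi'\odot yy'^T)v'.$$

*Parts (b) and (c).* We use induction on rounds. The updates (1) and (2) preserve positive matrices and positive updates. Suppose a round starts with positive layers.

Both the linear flow and the tanh flow move a Frobenius distance of at most the square root of their initial loss. On sets of bounded spectral norm, both vector fields are Lipschitz in Frobenius norm, uniformly in $m$. Euler approximations therefore converge uniformly in $m$.

If the layers are positive, then $r$ is nonnegative and asymptotically deterministic, since it is a Lipschitz function of $\beta$. Each Euler step of (3) thus adds a positive update, and so the increments of the linear flow are positive updates. Along this flow all preactivations are positive vectors, so their entries are $o_P(1)$. This is uniform in $s$ by equicontinuity. The two networks and their vector fields consequently differ by $o_P(1)$ along the linear flow. Gronwall's inequality shows that the two flows differ by $o_P(1)$ in Frobenius norm. This proves (b) and (c).

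*Part (d).* Replace $u$ by $\gamma_t\mathbf 1$ one layer at a time. Each change in $\beta_j$ has the form $b^T((u-\gamma_t\mathbf 1)\odot X)a$, where $a,b,X$ are independent of that layer's new mask. Given $a,b,X$, it has mean zero and variance at most $|a|^2|b|^2\max X_{ii'}^2=o_P(1)$.

The left side of (6) has the stated conditional mean. Its conditional variance is at most $\sum(X_{ii'}^4+X_{ii'}'^4)=o_P(1)$. Finally, entrywise convexity bounds the left side of (7) by $(1-\epsilon)$ times the left side of (6), plus $\epsilon|X'|^2$. ∎

## Appendix B. Proof of Lemma III.5

Let $\tilde Z_l^{(k)}$ be the seed part that would result if the server always sent zero. Its entries are the device's initial weights times factors in $[0,(1-\epsilon)^{t-1}]$.

Each entry of $Z_l^{(k)}-\tilde Z_l^{(k)}$ is a nonnegative combination of the $n$ initial values of that entry. Adoption in round $t$ increases the largest coefficient by at most $(1-\epsilon)^{t-1}/n$. All coefficients thus stay below $1/(\epsilon n)$. Conditioning on the masks and using Fact 1 gives, w.h.p.,

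$$\|\tilde Z_l\|\le3(1-\epsilon)^{t-1},\qquad\big\|\overline{\tilde Z_l}\big\|\le\frac3{\sqrt n},\qquad\|Z_l-\tilde Z_l\|\le\frac3{\epsilon\sqrt n}. \tag{14}$$

For $X=\Delta_l$ or $X=Y_l$ we have $X\preceq W_l$. By (3),

$$\frac d{ds}|X|^2=2\langle b_l,Xa_{l-1}r\rangle\le2\langle r,\beta\rangle.$$

By (2) and (6), adoption replaces $N$ by at most $(1-\epsilon)^2(p_tN+(1-p_t)\bar N)$. Taking maxima over devices gives $N_t\le2D/\epsilon$. Averaging gives

$$\bar N_t\le(1-\epsilon)^2\bar N_{t-1}+2D\bar\lambda_t, \tag{15}$$

and hence $\sum_{t\le T}\bar N_t\le C\Lambda$. By (7), adoption does not increase $\overline{|Y_l|^2}$. By Lemma III.4(b), $|B_l|^2\le\overline{|Y_l|^2}\le2\Lambda$. ∎

## Appendix C. Proof of Lemma III.6

Constants in this appendix do not depend on $\epsilon$. By (3),

$$\frac d{ds}\langle\beta,x\rangle=\sum_l|b_l|^2\langle a_{l-1}r,a_{l-1}x\rangle, \tag{16}$$

and every term is nonnegative when $x\ge0$.

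By **A1**, initially $\beta=0$ and $|b_1|=1$, up to $o_P(1)$. During round one, $\|W_l\|\le4$ and $|b_1|$ increases. So there is a constant $s_0\in(0,1]$ such that all margins are at most $1/2$ on $[0,s_0]$. If feature $j$ occurs on the device, **A2** and the term $l=1$ of (16) give

$$r_j\ge\kappa^2/2\ \text{ on }[0,s_0],\qquad\beta_j(s_0/2)\ge\kappa^2s_0/4. \tag{17}$$

Hence all of the device's margins end round one above $2c_0$, for some constant $0<c_0\le\kappa/4$.

Now let $x\in\mathcal D_k$ have margin $\mu\in[c_0,2c_0]$. Every sample $x'$ with the same support satisfies $\kappa x\le x'\le x/\kappa$, so its margin is at most $1/2$. Thus $r\ge\kappa^2x/2$. By (16) and (4), $\dot\mu\ge c_1$ for a constant $c_1>0$.

For $t\le\epsilon L$ we have $\gamma_t\le2\epsilon$. By Lemma III.4(d) and positivity, adoption multiplies $\mu$ by at least $(1-\gamma_t)^D\ge1-2D\epsilon$. Choose $\epsilon_0$ so that $4D\epsilon_0c_0\le\min\{c_0,c_1\}$. A margin of at least $2c_0$ then stays above $c_0$ after adoption, and returns to at least $2c_0$ within the next round. Induction completes the proof. ∎

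## Appendix D. Proof of Lemma III.7

The upper bound on $|A_{l,t}|$ follows from Lemma III.5. For the lower bound, take a device on which feature $j$ occurs. By (2), (3) and (17),

$$B_{l,2}\succeq\frac\epsilon n\Delta_{l,1}\succeq\frac cn\,b_l(a_{l-1}e_j)^T,$$

where $a_{l-1}$ and $b_l$ are evaluated at time $s_0/2$ of round one. Multiplying over $l$ gives $A_{D,2}\ge(c/n)^D\beta_j(s_0/2)^{D-1}\ge cn^{-D}$. Since $\|B_{l,2}\|\le1$, the same bound holds for every $|A_{l,2}|$. It persists by monotonicity.

Now fix $l<D$ and a round $t$, and let $G(s)=\int_0^sr_jb_{l+1}$. Since $a_lr\succeq r_jA_{l,t}$, equation (3) gives $W_{l+1}(s)\succeq G(s)A_{l,t}^T$. Therefore

$$b_l=W_{l+1}^Tb_{l+1}\succeq\langle G(s),b_{l+1}\rangle A_{l,t}.$$

Inserting this into (3) for layer $l$ gives

$$\Delta_{l,t}\succeq\Big(\int_0^1\langle G,\dot G\rangle\,ds\Big)A_{l,t}A_{l-1,t}^T=\tfrac12|G_{l,t}|^2A_{l,t}A_{l-1,t}^T .$$

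Consequently,

$$A_{l,t+1}\succeq(B_{l,t}+\epsilon\bar\Delta_{l,t})A_{l-1,t}\succeq\Big(1+\frac\epsilon2\,\overline{g_{l,t}^2}\Big)A_{l,t}.$$

Taking logarithms of norms yields $\sum_{t=2}^T\min\{1,\overline{g_{l,t}^2}\}\le C\log n$. The fraction of devices with $g_{l,t}>\theta$ is at most $\theta^{-2}\min\{1,\overline{g_{l,t}^2}\}$. This proves (8). ∎

## Appendix E. Proof of Theorem IV.1

We compare SAFL with an *isolated* system $\tilde W_l=\tilde Z_l+\tilde Y_l$. It uses the same seeds and masks, but its server always sends zero. The proof of Lemma III.4 applies to the two systems jointly.

*The isolated system.* Put $\sigma_t=\sqrt{p_{t-1}}+(1-\epsilon)^{t-1}$, with $p_0=1$. Margins are nonnegative, so $F_k\le1/2$ and a round of training moves each layer by at most one. By (6), adoption multiplies $|\tilde Y_l|$ by $(1-\epsilon)\sqrt{p_t}$. Hence $|\tilde Y_l|\le1/\epsilon$ always. With (14), this gives at the start of round $t$

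$$\|\tilde Z_l\|+|\tilde Y_l|\le C\sigma_t. \tag{18}$$

When all layers have norm at most $h$, (3) gives $|\dot W_l|\le\sqrt d\,h^{D-1}$. So (18) persists through the round, with a larger constant, if $\sigma_t$ is small. Otherwise it follows from the uniform bound.

Negating two adjacent layers of one isolated device preserves the law of its seeds and commutes with its dynamics. For $k\ne k'$, the inner product $\langle\tilde Y_l^{(k)},\tilde Y_l^{(k')}\rangle$ therefore has a symmetric law. It is at least $-o_P(1)$, so it is $o_P(1)$. It follows that

$$\big|\overline{\tilde Y_l}\big|\le C\sigma_tn^{-1/2}. \tag{19}$$

*The comparison.* Let $\delta=n^{-1/2}+\max_{k,l}|Y_l^{(k)}-\tilde Y_l^{(k)}|$. By (14), $\|W_l-\tilde W_l\|\le C\delta$. On layers of norm at most $h\le C$, the right side of (3) is $Ch^{D-2}$-Lipschitz from the spectral norm to the Frobenius norm. While $\delta\le1$, we thus have almost everywhere

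$$\dot\delta\le C(\sigma_t+\delta^{D-2})\delta.$$

Adoption replaces $Y_l-\tilde Y_l$ by $(\mathbf 1-u)\odot(Y_l-\tilde Y_l)+u\odot\bar Y_l$. By (7) and (19), it multiplies $\delta$ by at most $1+C\sigma_t$.

Put $S=1+\min\{T,L\}$, so that $\sum_{t\le T}\sigma_t\le CS$. Let $R=n^{-1/2}e^{C_1S}$, and suppose that $TR^{D-2}\le1$. As long as $\delta\le R$, the preceding estimates give $\delta\le n^{-1/2}e^{CS+C}$. This is below $R$ if $C_1$ is large. Hence $\delta\le R$ through round $T$.

By (14) and (19), every layer of $\bar z_t$ then has norm at most $CR$, so

$$F(\bar z_t)\ge\tfrac12-CR^D\qquad(t\le T).$$

Taking $T=\lfloor c\log n\rfloor$ makes $R\le Cn^{-1/4}$ and proves $\tau(\xi)\ge c\log n$. Next let $R_L=n^{-1/2}e^{C_1(1+L)}$. If $CR_L^D<1/2-\xi$, take $T=\lfloor R_L^{2-D}\rfloor$ to obtain the second bound. Otherwise $R_L^{2-D}$ is bounded, and the second bound follows from the first. ∎

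## Appendix F. Proof of Theorem IV.2

Let $T=\lceil C_2\log n\rceil$ and $L\ge T/\epsilon$, with $C_2$ chosen at the end. No other constant depends on $C_2$. For large $n$ we have $T\le n^{1/(4D)}$, so $t_0$ and negligible terms can be defined as in Section III.

The devices are exchangeable, and inner products of positive vectors are asymptotically deterministic. Such inner products are therefore invariant under relabeling the devices. In particular, $\beta$, $r$, $N$ and $g_{l,t}$ are the same on all devices.

Define

$$M(W)=W_D\cdots W_1\mathbf 1,\qquad\Phi=M(W)-M(B_t),\qquad K=\sum_l|b_l|^2|a_{l-1}\mathbf 1|^2 .$$

Let $\psi$ be the sample mean of $(1-\langle\beta,x\rangle)_+$. Then $r_j\ge\kappa\psi$ and $\langle r,\beta\rangle\le\psi$. By (16), $\dot M\ge\kappa\psi K$. Also $\psi=0$ when $M\ge1/\kappa$.

Suppose that $F(B_T)>\xi$. Then $F(B_t)>\xi$ and $M(B_t)\le1/\kappa$ for all $t\le T$. We derive a contradiction.

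*Step 1: $\Phi\ge c$ throughout rounds $3,\dots,T$.* At the end of a round $t\ge2$ we have $\xi<F(B_t)\le\psi+\Phi$. If $\Phi<\xi/2$ there, then $\psi\ge\xi/2$ during the whole round, since $\psi$ decreases. Moreover $K\ge c$ by (4) and Lemma III.6, so $\Phi$ gains at least $c$ during the round. In either case $\Phi\ge c$ at the end of the round.

Put $V=W-B_t$, layer by layer. By Lemma III.4(d), after adoption the device has $M\ge M(B_{t+1}+(1-\gamma_t)V)$. Expanding this product shows that adoption multiplies $\Phi$ by at least $(1-\gamma_t)^D\ge1/2$. Training does not decrease $\Phi$, which proves the claim.

*Step 2: $N$ is not too small and cannot grow fast.* Let $t>t_0$. Telescoping as in (9) and using Cauchy–Schwarz gives $\Phi\le\sqrt{KN}$, up to a negligible term. Thus $KN\ge c$. Since $K\le CT^{D-1}$,

$$N\ge cT^{1-D}. \tag{20}$$

Also $\dot N\le2D\psi\le CN\psi K\le CN\dot M$. Training increases $M$ by at most $1/\kappa$ in a round. Hence

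$$N_t\le CN_{t-1}. \tag{21}$$

*Step 3: $N$ contracts in most rounds.* Fix a small constant $\theta>0$. Call a round $t_0<t<T$ *good* if, for all layers and features,

$$g_{l,t}\le\theta,\qquad|A_{l,t+1}|\le2|A_{l,t}|,\qquad M(B_{t+1})-M(B_t)\le\theta.$$

By Lemma III.7, at most $C\theta^{-2}\log n$ rounds are not good.

In a good round, put $\hat B_l=B_{l,t}+\bar\Delta_l(s)$ and $\hat A_l=\hat B_l\cdots\hat B_1\mathbf 1$. Expanding products gives $M(\hat B)-M(B_t)\le\epsilon^{-D}\theta$. For small $\theta$, Step 1 then gives $M(W)-M(\hat B)\ge c$. Telescoping yields, up to a negligible term,

$$c\le\sum_{l=1}^D\langle b_l,y_l\rangle,\qquad y_l=(\Delta_l-\bar\Delta_l)\hat A_{l-1}. \tag{22}$$

Average (22) over devices. The term $l=D$ vanishes. For $l<D$, the vectors $y_l^{(k)}$ sum to zero and have equal norms and equal mutual inner products. Their Gram matrix therefore has norm $\frac n{n-1}|y_l|^2$, and

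$$\overline{|B_{l+1,t}\,y_l|^2}\le\frac2n|B_{l+1,t}|^2|y_l|^2 .$$

So in $\langle b_l,y_l\rangle=\langle b_{l+1},W_{l+1}y_l\rangle$, both the shared part and the seed part of $W_{l+1}$ contribute negligibly. By positivity, the local part contributes at most $\langle b_{l+1},\Delta_{l+1,t}\Delta_{l,t}\hat A_{l-1}\rangle$. Here $\hat A_{l-1}\preceq\epsilon^{-D}\sum_jA_{l-1,t+1}$, where the sum is over features.

Multiply (22) by $\psi$, use $\psi\le r_j/\kappa$, and integrate over the round. This gives

$$\lambda_t\le\int_0^1\psi\,ds\le CN_t\sum_{j}\sum_{l<D}|G_{l,t}||A_{l-1,t+1}|+CT^{-3D/2}\le C\theta N_t+CT^{-3D/2}.$$

For small $\theta$ and large $n$, (20) implies $2D\lambda_t\le\epsilon N_t$. Then (15) gives $N_t\le(1-\epsilon)N_{t-1}$ in every good round.

*Step 4: the contradiction.* Using (20), and (21) in the other rounds after $t_0$, we obtain

$$cT^{1-D}\le N_T\le C(1-\epsilon)^Tn^C .$$

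This fails when $C_2$ and $n$ are large. Hence $F(B_T)\le\xi$ w.h.p. Applying this with $\xi/2$ in place of $\xi$, and using $F(\bar z_T)\le F(B_T)+o_P(1)$, proves the theorem. ∎
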